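# Tight Bounds for the Elementary Closure in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The elementary closure $P'$ of a polyhedron $P=\{x\in\mathbb R^n\mid Ax\le b\}$ is what remains of $P$ after all Gomory-Chvátal cuts have been applied. Bockmayr and Eisenbrand proved that $O(m^nL^n)$ inequalities describe $P'$ when $n$ is fixed and the integral system has $m$ rows and encoding length $L$. We determine the true order of growth. For fixed $n\ge2$, all $m\ge 2n$ and all sufficiently large $L$, the worst case is
$$\Theta\big(\min\{m,L/\log L\}^{\lfloor (n-1)/2\rfloor}L^{n-1}\big).$$
If instead each inequality has size at most $\varphi$, where $\varphi$ exceeds a suitable constant times $\log m$, the worst case is $\Theta(m^{\lfloor n/2\rfloor}\varphi^{n-1})$. We also treat varying dimension. For matrices of rank $n$ whose $n\times n$ minors are bounded by $\Delta$, where $m\ge2n$ and $\Delta\ge m^{3n}$, the worst case is $(m/n)^{\lfloor n/2\rfloor}((\log\Delta)/n)^{n-1}$ up to a factor $2^{O(n)}$. The upper bounds do not depend on $b$.

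## 1 Introduction

An integer program asks for the maximum of a linear function over the integral points of a polyhedron
$$P=\{x\in\mathbb R^n\mid Ax\le b\},\qquad A\in\mathbb Z^{m\times n},\ b\in\mathbb Z^m .$$
The method of Gomory (1958) strengthens this description by rounding. If $c$ is integral and $c^Tx\le\delta$ holds on $P$, then all integral points of $P$ satisfy the *Gomory-Chvátal cut* $c^Tx\le\lfloor\delta\rfloor$. Together these cuts define the *elementary closure* $P'$. It is a rational polyhedron, and finitely many repetitions of the operation produce the integer hull $P_I$ (Chvátal 1973, Schrijver 1980).

The classical description of $P'$ uses Hilbert bases of the normal cones of $P$ (Giles & Pulleyblank 1979, Schrijver 1980). These can be exponentially large already in the plane. Bockmayr & Eisenbrand (1999, Theorem 6) showed that in fixed dimension polynomially many cuts suffice. Their bound is
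$$O(m^nL^n), \tag{1}$$
where $L$ is the encoding length of the system. They represent the cuts of a simplicial cone by the integral points of a polytope of dimension $n+1$. They then apply the vertex bound of Cook, Hartmann, Kannan & McDiarmid (1992) and sum over all choices of $n$ rows. We know of no later improvement of (1). For the split closure, a polynomial bound holds in the plane (Basu, Conforti, Di Summa & Jiang 2020) and fails in dimension three (Bhardwaj & Narayanan 2026).

More is known about the vertices of $P_I$. If $n$ is fixed and every inequality has size at most $\varphi$, Chirkov's upper bound on their number is $O(m^{\lfloor n/2\rfloor}\varphi^{n-1})$. Matching lower bounds come from the work of Veselov (1984), Bárány, Howe & Lovász (1992) and Chirkov (1996). The survey of Zolotykh (2006) covers all of these results. Because the vertex bound is sharp, no general theorem on integer hulls in dimension $n+1$ can lower the exponent of $L$ in (1). Nor do the lower bounds transfer directly, since $P'$ can differ greatly from $P_I$.

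This paper has two parts. In the first we prove, for fixed $n\ge2$, that $P'$ has descriptions with
$$O\big(\min\{m,L/\log L\}^{\lfloor (n-1)/2\rfloor}L^{n-1}\big)\qquad\text{and}\qquad O\big(m^{\lfloor n/2\rfloor}\varphi^{n-1}\big) \tag{2}$$
inequalities (Theorem 6). Here $L$ and $\varphi$ need only measure the matrix $A$. We also give an explicit bound in varying dimension.

In the second part we show that the estimates (2) are best possible for $m\ge2n$. The first is attained for all sufficiently large $L$ (Theorem 14). The second is attained once $\varphi$ exceeds a constant multiple of $\log m$ (Corollary 11). Some condition of this kind is needed, because there are only $2^{O(\varphi)}$ inequalities of size $\varphi$. In terms of $L$ alone, the worst case is thus $\Theta(L)$ in the plane and $\Theta(L^3/\log L)$ in dimension three. The bound in varying dimension is attained up to a factor $2^{O(n)}$ when $m\ge 2n$ and the bound $\Delta$ on the minors is at least $m^{3n}$ (Theorem 10).

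Several tools come from the study of integer hulls. Dyadic cells and reflections were introduced there by Shevchenko (1981) and Hayes & Larman (1983). Cells are grouped along diagonals, for example, by Chirkov, Veselov, Gribanov, Malyshev & Zolotykh (2026). Averaging over random congruences goes back to Veselov (1984). We apply these tools to the multipliers of cuts, where the rounding effect has to be controlled as well. A subset-sum argument then gives the dependence on $n$, and a family of random pyramids gives the lower bound in terms of $L$. Our lower bounds are probabilistic existence proofs.

## 2 Notation and definitions

Logarithms have base 2, $\{z\}=z-\lfloor z\rfloor$ is the fractional part of $z$, and $\mathbf 1$ is the all-one vector. Vectors are compared componentwise.

We write $P(A,b)=\{x\in\mathbb R^n\mid Ax\le b\}$. The matrix $A$ is always integral. In the upper bounds $b$ may be any real vector, and in the lower bounds it will be integral. Let $\nu(P)$ be the least number of linear inequalities that describe $P'$. If $P'$ is full-dimensional, this is its number of facets.

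We measure size as Bockmayr & Eisenbrand (1999) do. An integer $z\ne0$ has size $1+\lfloor\log|z|\rfloor$, and $0$ has size 1. The size of a matrix is its number of entries plus the sum of their sizes. The size of an inequality is that of its row in $(A\mid b)$, and $\operatorname{size}(P)=\operatorname{size}(A)+\operatorname{size}(b)$.

Suppose $A$ has rank $n$. Then $\Delta(A)$ denotes the largest absolute value of an $n\times n$ minor. A *basis* is a set $I$ of $n$ row indices for which $A_I$ is nonsingular. It defines the *simplicial cone* $C_I=P(A_I,b_I)$ with apex $A_I^{-1}b_I$.

We use Minkowski's theorem in the following form. A lattice $\Lambda\subseteq\mathbb R^n$ has a nonzero point in the box $\prod_i[-t_i,t_i]$ whenever $t>0$ and $\prod_i t_i\ge\det\Lambda$.

By the upper bound theorem (McMullen 1970), an $n$-polytope with $k$ facets has at most
$$\binom{k-\lceil n/2\rceil}{\lfloor n/2\rfloor}+\binom{k-\lfloor n/2\rfloor-1}{\lceil n/2\rceil-1}$$
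vertices. One additional inequality turns a pointed polyhedron into a polytope without removing a vertex. This gives the following estimate.

**Proposition 1.** *A pointed polyhedron of dimension $n\ge1$ with at most $m$ facets has at most $2\binom m{\lfloor n/2\rfloor}$ vertices.*

## 3 The closure of a simplicial cone

Let $C=P(B,b)$, where $B\in\mathbb Z^{n\times n}$ and $d=|\det B|>0$. The lattice of multipliers
$$\Lambda=\{\lambda\in\mathbb R^n\mid \lambda^TB\in\mathbb Z^n\}$$
satisfies $\mathbb Z^n\subseteq\Lambda\subseteq\frac1d\mathbb Z^n$ and has determinant $1/d$. Put $\Lambda_+=\Lambda\cap\mathbb R^n_{\ge0}$ and $f(\lambda)=\{\lambda^Tb\}$. In the slack variables $s=b-Bx$, the closure $C'$ becomes
$$D=\{s\in\mathbb R^n\mid \lambda^Ts\ge f(\lambda)\text{ for all }\lambda\in\Lambda_+\}. \tag{3}$$
We have $[d,\infty)^n\subseteq D\subseteq\mathbb R^n_{\ge0}$, so $D$ is full-dimensional.

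A nonzero $\lambda\in\Lambda_+$ is *irreducible* if no other nonzero $\mu\in\Lambda_+$ satisfies $\mu\le\lambda$. Irreducible vectors lie in $[0,1]^n$, and every element of $\Lambda_+$ is a sum of them. Since $f(\lambda+\mu)\le f(\lambda)+f(\mu)$, these finitely many vectors suffice in (3). No two of them are proportional. Hence each facet of $D$ is defined by exactly one irreducible vector.

The *level* of a vector $\lambda\ge0$ is
$$\operatorname{lev}(\lambda)=(\lfloor\log\lambda_1\rfloor,\dots,\lfloor\log\lambda_n\rfloor),$$
where $\lfloor\log0\rfloor=-\infty$. The vectors of a given level form a *cell*. Our first observation is that a cell contributes at most one facet, whatever values $f$ takes on it.

**Lemma 2.** *Suppose that $\lambda\in\Lambda_+$ defines a facet $F$ of $D$. Then every $\mu\in\Lambda_+$ in the same cell with $f(\mu)\ge f(\lambda)$ also defines $F$.*

*Proof.* As the levels agree, $\omega=2\lambda-\mu$ belongs to $\Lambda_+$. The number $2f(\lambda)-f(\mu)$ is less than 1 and congruent to $f(\omega)$ modulo 1. It is therefore at most $f(\omega)$. For $s\in F$ we obtain
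$$f(\mu)\le\mu^Ts=2f(\lambda)-\omega^Ts\le 2f(\lambda)-f(\omega)\le f(\mu).$$
So the inequality of $\mu\ne0$ is tight on $F$. $\square$

Next we count the cells that meet $\Lambda$. Counting the possible levels one coordinate at a time is enough in fixed dimension, but it can lose a factor of about $n^n$. To avoid this loss, put
$$H=\Big\lceil\log(2n)+\frac{\log d}{n}\Big\rceil .$$

**Lemma 3.** *The points of $\Lambda\cap[0,2^H]^n$ have at most $(74H)^n$ different levels.*

*Proof.* Let $\mathcal E$ be the set of these levels. For $e\in\mathcal E$ define
$$V_i(e)=\{e'_i\mid e'\in\mathcal E,\ e'_j=e_j\text{ for all }j<i,\ e'_i>e_i\},\qquad k_i(e)=|V_i(e)| .$$
If $e$ and $e'$ first differ in position $i$, with $e_i<e_i'$, then $V_i(e')\subsetneq V_i(e)$. Thus the map $e\mapsto(k_1(e),\dots,k_n(e))$ is injective. We will show that $S=\sum_ik_i(e)$ is at most $26Hn$ for every $e$. The lemma then follows from
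$$|\mathcal E|\le\binom{26Hn+n}{n}\le(27\,\mathrm e\,H)^n\le(74H)^n .$$

Fix $e$ with $S\ge1$ and let $g=\lceil\log S\rceil+2$. From each $V_i(e)$ delete the $g$ smallest elements, or all elements if there are fewer. Of the remaining ones keep every second, starting with the largest. For each kept value $h$, choose a point of $\Lambda\cap[0,2^H]^n$ whose level begins with $(e_1,\dots,e_{i-1},h)$. Let $W_i$ be the set of these points. The sets $W_i$ are disjoint, and their union $W$ satisfies
$$(S-ng)/2\le|W|\le S .$$

We claim that the subsets of $W$ have distinct sums. Otherwise $\sum_{w\in W}\sigma_ww=0$ with coefficients $\sigma_w\in\{0,\pm1\}$ that are not all zero. Let $i$ be the first index for which some $w\in W_i$ has $\sigma_w\ne0$. Among these $w$, let $w^*$ have the largest $i$-th coordinate, and put $h=\lfloor\log w_i^*\rfloor$.

Consider the $i$-th coordinate of the relation. The point $w^*$ contributes at least $2^h$ in absolute value. The other points of $W_i$ contribute at most
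$$2^{h-1}+2^{h-3}+\dots=\tfrac23\,2^h .$$
A point of $W_j$ with $j>i$ has level $e_i\le h-g-1$ in this coordinate. All such points together contribute at most $S2^{h-g}\le\frac14 2^h$. Since $\frac23+\frac14<1$, the sum cannot vanish. This proves the claim.

The subset sums lie in $[0,2S2^H)^n$, which contains exactly $d(2S2^H)^n$ points of $\Lambda$. Hence $|W|\le\log d+n(H+1+\log S)$, and
$$S\le2|W|+ng\le2\log d+n(2H+3\log S+5).$$
Put $x=S/n$. Because $2(\log d)/n+3\log n\le3(H-1)$, we get $x\le5H+2+3\log x$. The inequality $3\log x\le x/2+6$ holds for all $x>0$. Therefore $x\le10H+16\le26H$. $\square$

Irreducibility now saves one factor of $H$.

**Theorem 4.** *The elementary closure of a simplicial cone $P(B,b)\subseteq\mathbb R^n$ with $d=|\det B|$ has at most*
$$74^n\Big\lceil\log(2n)+\frac{\log d}n\Big\rceil^{n-1}$$
*facets.*

*Proof.* Call the cells with levels $e+k\mathbf 1$, $k\in\mathbb Z$, a *chain*. Suppose a nonzero $\mu\in\Lambda_+$ lies in a lower cell of the same chain as $\lambda$. Then $\mu\le\lambda$ and $\mu\neq\lambda$. So an irreducible vector lies in the lowest cell of its chain that meets $\Lambda$. By Lemma 2, the irreducible vectors of different facets therefore lie on different chains.

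For each such vector $\lambda$, the points $\lambda,2\lambda,4\lambda,\dots,2^H\lambda$ belong to $\Lambda\cap[0,2^H]^n$ and occupy $H+1$ cells of its chain. By Lemma 3 there are at most $(74H)^n/(H+1)$ facets. $\square$

For fixed $n$ and integral $b$, the proof also shows how to compute $C'$. The finite entries of the level of an irreducible vector lie between $-\lceil\log d\rceil$ and $0$. Such levels belong to at most $n(\lceil\log d\rceil+2)^{n-1}$ chains. On each of these chains, find the lowest cell in this range that meets $\Lambda$, if there is one, and maximize $f$ over its lattice points. By Lemma 2 the resulting cuts describe $C'$. Each step is an integer program in the $n+1$ variables $B^T\lambda$ and $\lfloor\lambda^Tb\rfloor$, so it takes polynomial time (Lenstra 1983).

## 4 The closure of a general polyhedron

It is not necessary to use every basis of $A$. The standard perturbation from linear programming selects a small family of bases, and it also limits how often a single row is used.

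**Lemma 5.** *Let $P=P(A,b)$ be nonempty, where $A\in\mathbb Z^{m\times n}$ has rank $n\ge2$. There is a family $\mathcal B$ of at most $2\binom m{\lfloor n/2\rfloor}$ bases such that $P'=\bigcap_{I\in\mathcal B}C_I'$ and each row belongs to at most $2\binom m{\lfloor (n-1)/2\rfloor}$ members of $\mathcal B$.*

*Proof.* Let $b(\varepsilon)=b+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)^T$ and $P_\varepsilon=P(A,b(\varepsilon))$. For each minimal linear dependence $y^TA=0$, the polynomial $y^Tb(\varepsilon)$ is nonzero. Hence, for small $\varepsilon>0$, the rows tight at any point of $P_\varepsilon$ are linearly independent. We also take $\varepsilon$ so small that every basis infeasible for $P$ is infeasible for $P_\varepsilon$.

Now $P_\varepsilon$ is pointed and full-dimensional. Each vertex has a unique basis, and each row that is tight somewhere defines a facet. Let $\mathcal B$ consist of the bases of the vertices. Proposition 1, applied to $P_\varepsilon$ and to its facets, gives both counts.

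Suppose that $c^Tx$ is bounded above on $P$. It is then bounded above on $P_\varepsilon$, so $c$ is a nonnegative combination of the rows of some $I\in\mathcal B$. The apex of $C_I$ lies in $P\subseteq C_I$. Thus $c^Tx$ has the same maximum on $P$ and on $C_I$, and every cut of $P$ is a cut of some $C_I$. Conversely, every cut of $C_I$ is a cut of $P$. $\square$

**Theorem 6.** *Let $P=P(A,b)$ with $A\in\mathbb Z^{m\times n}$, $b\in\mathbb R^m$ and $n\ge2$.*

*(a) If $A$ has rank $n$, then*
$$\nu(P)\le 2\cdot74^n\binom m{\lfloor n/2\rfloor}\Big\lceil\log(2n)+\frac{\log\Delta(A)}n\Big\rceil^{n-1}.$$

*(b) Let $n$ be fixed and let $A$ have any rank. If each row of $A$ has size at most $\varphi$ and $\operatorname{size}(A)\le L$, then*
$$\nu(P)=O\big(m^{\lfloor n/2\rfloor}\varphi^{n-1}\big)\quad\text{and}\quad \nu(P)=O\big(\min\{m,L/\log L\}^{\lfloor (n-1)/2\rfloor}L^{n-1}\big).$$

*Proof.* We may assume $P\ne\emptyset$. Part (a) follows from Lemma 5 and Theorem 4.

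For (b), first keep only the strongest inequality for each left-hand side. There are $O(\sqrt L)$ different rows of size at most $(\log L)/(2n)$, and $A$ has at most $2nL/\log L$ larger rows. So we may assume $m=O(L/\log L)$.

Let $\varphi_i$ be the size of row $i$, and suppose that $A$ has rank $n$. Hadamard's inequality gives $\log|\det A_I|=O(\max_{i\in I}\varphi_i)$. Lemma 5 and Theorem 4 then yield
$$\nu(P)=O\Big(\sum_{I\in\mathcal B}\max_{i\in I}\varphi_i^{n-1}\Big).$$
The bound on $|\mathcal B|$ gives the first estimate. For the second, charge each basis to its longest row. The sum is then at most
$$2\binom m{\lfloor (n-1)/2\rfloor}\sum_{i=1}^m\varphi_i^{n-1}=O\big(m^{\lfloor (n-1)/2\rfloor}L^{n-1}\big).$$

Finally, let $A$ have rank $r<n$. Choose a unimodular $U$ with $AU=(\tilde A\mid0)$, where $\tilde A$ has $r$ columns. A unimodular substitution permutes the integral normal vectors, so it suffices to describe $P(\tilde A,b)'$. If $r\le1$, two inequalities are enough. Otherwise, note that each nonzero minor $\det\tilde A_I$ divides a nonzero $r\times r$ minor of $A_I$. Thus $\log|\det\tilde A_I|=O(\max_{i\in I}\varphi_i)$ still holds, and the preceding argument applies with $r$ in place of $n$. $\square$

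For fixed $n$ and integral $b$, the family $\mathcal B$ can be listed in polynomial time by treating $\varepsilon$ symbolically. The procedure of Section 3 therefore computes, in polynomial time, a description that meets the bounds of part (b).

## 5 Finding closures with many facets

We now show that Theorem 6 is sharp. We construct random polytopes with many vertices, such that the cone at each of these vertices has, in expectation, a closure with many facets. The vertices are placed far apart, so that these facets survive in the closure of the polytope. Throughout this section $n\ge2$.

### 5.1 Local facets and a product of polygons

We keep the notation $\Lambda$, $f$, $D$ of Section 3. A cut with a large rounding effect forces a facet whose multipliers are not much larger.

**Lemma 7.** *Let $t\in\mathbb R^n_{>0}$, and suppose that $\lambda\in\Lambda$ satisfies $0\le\lambda\le t$ and $f(\lambda)\ge1/2$. Then some facet of $D$ is defined by an irreducible $\mu$ with $f(\mu)>0$ and $\sum_i\mu_i/t_i<2n$.*

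*Proof.* Put $w=(1/t_1,\dots,1/t_n)$, and let $\rho$ be minimal with $\rho w\in D$. The inequality of $\lambda$ gives $\rho\ge1/(2n)$. The point $\rho w$ lies on a facet, and the irreducible vector $\mu$ of this facet satisfies $0<\rho\,\mu^Tw=f(\mu)<1$. $\square$

Call a facet *positive* if all coordinates of its irreducible vector are positive. These coordinates are then at least $1/d$, so a positive facet of $D$ lies in $[0,d)^n$.

**Lemma 8.** *Let $P=P(A,b)$, where $A$ has rank $n$ and $\Delta(A)\le\Delta$. Call a basis $I$ isolated if every inequality outside $I$ has slack at least $(n+1)\Delta^2$ at the apex of $C_I$. Then $\nu(P)$ is at least the total number of positive facets of the closures $C_I'$, taken over all isolated bases.*

*Proof.* Let $I$ be isolated, and consider the open set $\Omega=\{x\mid b_I-A_Ix<\Delta\mathbf 1\}$. It contains all positive facets of $C_I'$. We show that $C_I'\cap \Omega=P'\cap \Omega$. Clearly $P'\subseteq C_I'$.

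Let $x\in C_I'\cap \Omega$. By Cramer's rule, every row of $A$ is a combination of the rows in $I$ with coefficients of absolute value at most $\Delta$. Hence every inequality outside $I$ has slack at least $\Delta^2$ at $x$. By linear programming duality, it suffices to check cuts of the form
$$\lambda^T(b-Ax)\ge\{\lambda^Tb\},$$
where $\lambda\ge0$ is supported on a basis and $\lambda^TA$ is integral. The nonzero entries of such a $\lambda$ are at least $1/\Delta$. If $\lambda$ is supported on $I$, the cut holds because $x\in C_I'$. Otherwise its left-hand side is at least 1. So $x\in P'$.

Consequently, if $C_I'$ has a positive facet, then $P'$ is full-dimensional and has a facet with the same normal. This normal is a positive combination of the rows in $I$, so it is maximized over $P$ only at the apex of $C_I$. Different isolated bases have different apices and hence give different facets. $\square$

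Both constructions start from the same polytopes. For an integer $q\ge2$, consider the polygon in $\mathbb R^2_{\ge0}$ given by
$$jy_1-y_2\le \frac{j(j+1)}2\quad(j=0,\dots,q),\qquad y_2\le(q-1)y_1 .$$
All $2\times2$ minors of its matrix are at most $q$ in absolute value. At the point $(i,i(i-1)/2)$, where $1\le i\le q$, inequality $j$ has slack $(i-j)(i-j-1)/2$, and the last inequality is strict. Thus exactly the inequalities $i-1$ and $i$ are tight, and their matrix is unimodular.

Let $R_k=P(N,h)\subseteq\mathbb R^k_{\ge0}$ be the product of $\lfloor k/2\rfloor$ such polygons, with an additional factor $[0,1]$ if $k$ is odd. It has the following properties.

i. There are at most $kq$ inequalities. Their coefficients are integers of absolute value at most $q^2$, and $\Delta(N)\le q^{\lfloor k/2\rfloor}$.

ii. There are $q^{\lfloor k/2\rfloor}$ *marked* vertices $v\in\{0,\dots,q^2\}^k$. At each of them the tight rows form a unimodular $k\times k$ matrix $N_v$, and all other slacks are at least 1.

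### 5.2 Random congruences

We first treat a single cone. Residues modulo $p$ are identified with $0,\dots,p-1$.

**Proposition 9.** *Let $p$ be a prime with $E=\lfloor\log p\rfloor\ge n$. Choose $u\in\mathbb Z_p^n\setminus\{0\}$ and $\beta\in\mathbb Z_p$ uniformly and independently. Consider a simplicial cone with integral right-hand side for which*
$$\Lambda=\mathbb Z^n+\mathbb Z\,u/p\qquad\text{and}\qquad f(u/p)=\beta/p .$$
*The expected number of positive facets of its closure is at least $2^{-16n-3}\binom{E-1}{n-1}$.*

*Proof.* Since $p\ge2n$, we have $(1-1/p)^n\ge1/2$. So with probability at least $1/2$ no coordinate of $u$ is zero. We condition on this event. A point of $\Lambda\setminus\mathbb Z^n$ then has no integral coordinate. A given point of $\frac1p\mathbb Z^n$ without integral coordinates belongs to $\Lambda$ with probability
$$(p-1)^{1-n}\le2p^{1-n}. \tag{4}$$

Fix positive integers $e_1,\dots,e_n$ with sum $E$, and put $t_i=2^{-e_i}$. Then $1/p\le\prod_it_i\le2/p$. By Minkowski's theorem, $\Lambda$ has a nonzero point with $|\lambda_i|\le t_i$ for all $i$. The distribution of $\Lambda$ is invariant under sign changes of coordinates. Hence, with probability at least $2^{-n}$, there is a nonzero $\lambda\in\Lambda$ with $0\le\lambda\le t$.

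Choose such a $\lambda$ as a function of $u$. It is not integral, so $f(\lambda)$ is uniform on $\{0,1/p,\dots,(p-1)/p\}$. In particular $f(\lambda)\ge1/2$ with probability at least $1/3$. By Lemma 7, with probability at least $2^{-n}/3$, some facet has an irreducible vector $\mu\notin\mathbb Z^n$ with $\sum_i\mu_i/t_i<2n$. This facet is positive.

We show that the level of $\mu$ is usually close to $-e$. Put $k=\operatorname{lev}(\mu)+e\in\mathbb Z^n$. Since $\sum_i2^{k_i}<2n$, the positive entries of $k$ have sum at most $2n$. Thus
$$\sum_ik_i\le4n-\|k\|_1. \tag{5}$$
For a given $k$ satisfying (5), the cell of level $k-e$ contains at most $\prod_i(2^{k_i+1}t_ip)$ points of $\frac1p\mathbb Z^n$. By (4), it meets $\Lambda\setminus\mathbb Z^n$ with probability at most
$$2^{\,n+2+\sum_ik_i}\le2^{\,5n+2-\|k\|_1}.$$
Moreover,
$$\sum_{k\in\mathbb Z^n}2^{-\|k\|_1/2}=(3+2\sqrt2)^n\le2^{3n}. \tag{6}$$
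So the cells with $\|k\|_1>24n$ account for a probability of at most
$$2^{5n+2}\,2^{-12n}\,2^{3n}\le2^{-n}/16 .$$
It follows that, with probability at least $2^{-n-2}$, some positive facet has an irreducible vector $\mu$ with $\|\operatorname{lev}(\mu)+e\|_1\le24n$.

There are $\binom{E-1}{n-1}$ choices of $e$. By (6), one facet is counted for at most $2^{15n}$ of them. Summing over $e$ and removing the conditioning proves the proposition. $\square$

A single congruence imposed on a large copy of $R_n$ produces such a cone at every marked vertex.

**Theorem 10.** *Let $n\ge2$, $m\ge2n$ and $\Delta\ge m^{3n}$ be integers, and put*
$$\Phi=\Big(\frac mn\Big)^{\lfloor n/2\rfloor}\Big(\frac{\log\Delta}n\Big)^{n-1}.$$
*Consider the polyhedra $P=P(A,b)\subseteq\mathbb R^n$ for which $A$ has at most $m$ rows, rank $n$ and $\Delta(A)\le\Delta$. All of them satisfy $\nu(P)\le2^{9n}\Phi$. One of them is a polytope with $\nu(P)\ge2^{-19n}\Phi$ whose coefficients are integers of absolute value at most $\Delta^3$.*

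*Proof.* Under the assumptions, the ceiling in Theorem 6(a) is at most $2(\log\Delta)/n$. The binomial coefficient is at most $(3\mathrm e\,m/n)^{\lfloor n/2\rfloor}$. This gives the upper bound.

For the lower bound let $q=\lfloor m/n\rfloor$, $R_n=P(N,h)$ and $M=(n+1)\Delta^2$. By Bertrand's postulate there is a prime $p$ with $\sqrt\Delta/2<p\le\sqrt\Delta$. Since $\log\Delta\ge6n\ge12$, the number $E=\lfloor\log p\rfloor$ satisfies
$$E-1\ge\tfrac12\log\Delta-3\ge\tfrac14\log\Delta\ge n .$$

Choose $u$ and $\beta$ as in Proposition 9. Solving the congruence below for a variable whose coefficient is nonzero, we write
$$\{y\in\mathbb Z^n\mid u^Ty\equiv\beta \pmod p\}=y_0+G\,\mathbb Z^n ,$$
where $|\det G|=p$ and all entries of $y_0$ and $G$ lie in $\{0,\dots,p\}$. Define the polytope
$$P=\{x\in\mathbb R^n\mid NGx\le Mh-Ny_0\}.$$
Its coefficients are at most $\Delta^3$ in absolute value, and $\Delta(NG)\le p\,q^{\lfloor n/2\rfloor}\le\Delta$. By the choice of $M$, each marked vertex $v$ gives an isolated basis. The corresponding cone is
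$$N_vGx\le N_v(Mv-y_0).$$

The dual lattice of $G\mathbb Z^n$ is $\mathbb Z^n+\mathbb Z\,u/p$. The cone therefore has $\Lambda=\mathbb Z^n+\mathbb Z\,u'/p$ and $f(u'/p)=\beta'/p$, where
$$u'\equiv N_v^{-T}u,\qquad \beta'\equiv Mu^Tv-\beta\pmod p .$$
The pair $(u',\beta')$ has the same distribution as $(u,\beta)$. By Proposition 9 and Lemma 8, the expected value of $\nu(P)$ is at least
$$q^{\lfloor n/2\rfloor}\,2^{-16n-3}\binom{E-1}{n-1}\ge\Big(\frac m{2n}\Big)^{\lfloor n/2\rfloor}2^{-16n-3}\Big(\frac{\log\Delta}{4n}\Big)^{n-1}\ge2^{-19n}\Phi .$$
Some choice of $(u,\beta)$ attains at least this value. $\square$

The inequalities of this polytope have size at most $5(n+1)\log\Delta$. Taking $\log\Delta=\lfloor\varphi/(5n+5)\rfloor$ and comparing with Theorem 6(b), we obtain the following.

**Corollary 11.** *For each fixed $n\ge2$ there is a constant $c_n$ with the following property. If $m\ge2n$ and $\varphi\ge c_n\log m$, then the maximum of $\nu(P)$ over all polyhedra in $\mathbb R^n$ given by at most $m$ integral inequalities of size at most $\varphi$ is $\Theta(m^{\lfloor n/2\rfloor}\varphi^{n-1})$.*

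### 5.3 Pyramids with one long inequality

The preceding construction does not settle the dependence on $L$, because the factor $M$ makes nearly all right-hand sides long. We now use short homogeneous inequalities together with a single long one. From here on $n$ is fixed, and all constants may depend on $n$.

Let $m\ge2n$, $q=\lfloor m/n\rfloor$ and $R_{n-1}=P(N,h)$. Let $Y$ be the least power of two with $Y\ge nq^2$. Let $X=2^E$, where $E\ge\kappa\log m$ is an integer and $\kappa$ is a sufficiently large constant. Choose
$$\alpha\in\{1,\dots,X/Y\}^{n-1},\qquad\gamma\in\{X+1,\dots,2X\},\qquad\beta\in\{X^6+1,\dots,2X^6\}$$
uniformly and independently, and put
$$P=\{(y,z)\in\mathbb R^{n-1}\times\mathbb R\mid Ny\le zh,\ \ \alpha^Ty+\gamma z\le\beta\}. \tag{7}$$
The short inequalities define the cone over $R_{n-1}\times\{1\}$, which lies in $\mathbb R^n_{\ge0}$. So $P$ is a polytope. It has at most $m$ inequalities, and its size is $O(m\log m+E)$. For large $\kappa$, all $n\times n$ minors of its matrix are at most $X^2$ in absolute value.

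Fix a marked vertex $v$ of $R_{n-1}$. Its $n-1$ rows and the long row form a basis whose determinant has absolute value
$$d=\gamma+\alpha^Tv\in(X,3X].$$
The apex is $(\beta/d)(v,1)$. All other slacks there are at least $\beta/d\ge(n+1)X^4$, so the basis is isolated. Write multipliers as $\lambda=(\bar\lambda,\lambda_n)$, where $\lambda_n$ belongs to the long row. For this cone we have
$$\Lambda=\Big\{\Big(\bar\lambda,\frac jd\Big)\ \Big|\ j\in\mathbb Z,\ N_v^T\bar\lambda+\frac jd\,\alpha\in\mathbb Z^{n-1}\Big\},\qquad f\Big(\bar\lambda,\frac jd\Big)=\Big\{\frac{j\beta}d\Big\}.$$
Note that $\Lambda$ does not depend on $\beta$. The following estimate takes the place of (4).

**Lemma 12.** *Suppose that $3X\tau_n\ge Y^n$ and that $3\tau_n\le\tau_i\le1/Y$ for all $i<n$. Then $\Lambda$ has a nonzero point in $\prod_{i=1}^n[-\tau_i,\tau_i]$ with probability at most $36^nX\prod_{i=1}^n\tau_i$.*

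*Proof.* Given $\alpha$, each value of $d$ has probability at most $1/X$, and there are at most $2X$ possible values of $d$ in all. It is therefore enough to bound the probability for a fixed $d\in(X,3X]$ and uniform $\alpha$, and then to double the result.

A nonzero lattice point in the box has $j\ne0$, since $N_v$ is unimodular and $\tau_i<1$. By symmetry we may assume $1\le j\le J$, where $J=3X\tau_n$. Fix $j$. The coordinates of the integral vector $c=N_v^T\bar\lambda+j\alpha/d$ lie in $[-1,1+j/Y]$. So there are at most $(3+j/Y)^{n-1}$ choices for $c$.

Given $c$, the integral vector
$$N_v^{-T}\alpha=\frac dj\big(N_v^{-T}c-\bar\lambda\big)$$
lies in a box with side lengths $2\tau_id/j$. As $\tau_id/j\ge1$, this leaves at most $\prod_{i<n}(9X\tau_i/j)$ choices for $\alpha$, out of $(X/Y)^{n-1}$. The probability for this $j$ is thus at most
$$\Big(9+\frac{27Y}j\Big)^{n-1}\prod_{i<n}\tau_i\le36^{n-1}\max\{1,Y/j\}^{n-1}\prod_{i<n}\tau_i .$$
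Finally, $\sum_{j\le J}\max\{1,Y/j\}^{n-1}\le J+Y^n\le6X\tau_n$. Summing over $j$ and doubling gives the assertion. $\square$

The distribution of $\Lambda$ is no longer invariant under sign changes. We will instead obtain a positive vector by adding $n$ vectors that lie close to the coordinate axes.

**Proposition 13.** *For each marked vertex $v$, the expected number of positive facets of the closure of the corresponding cone is $\Omega(E^{n-1})$.*

*Proof.* Choose integers $e_1,\dots,e_{n-1}$ in $[E/(4n),E/(2n)]$, and put $e_n=E-\sum_{i<n}e_i$. There are $\Omega(E^{n-1})$ such choices. For $t_i=2^{-e_i}$ we have $\prod_it_i=1/X$ and
$$Xt_n\ge2^{E/(4n)},\qquad t_i\le2^{-E/(4n)},\qquad t_n/t_i\le2^{-E/4}\qquad(i<n).$$
In every box used below, the ratios $\tau_i/t_i$ are constants that depend only on $n$. Since $\log Y=O(\log m)$, Lemma 12 applies to all these boxes when $\kappa$ is large enough.

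Put $K=36^n$ and $T=2nK$. For each $k\in\{1,\dots,n\}$, Minkowski's theorem gives a nonzero $\lambda^{(k)}\in\Lambda$ with
$$0\le\lambda^{(k)}_k\le T^{n-1}t_k,\qquad|\lambda_i^{(k)}|\le t_i/T\quad(i\ne k).$$
We choose these vectors as functions of $(\alpha,\gamma)$. Apply Lemma 12 with $\tau_k=t_k$ and $\tau_i=t_i/T$ for $i\ne k$. It shows that, with probability at least $1-nK/T^{n-1}\ge1/2$, we have $\lambda^{(k)}_k>t_k$ for all $k$. In that case $\lambda=\sum_k\lambda^{(k)}$ satisfies
$$0<\lambda_i\le T^nt_i<1\qquad(i=1,\dots,n).$$

In particular $\lambda_n=j/d$ with $0<j<d$. As $\beta$ runs through $d$ consecutive integers, $f(\lambda)$ takes the values $0,1/r,\dots,(r-1)/r$ equally often, for some $r\ge2$. At least a third of these values are at least $1/2$. Since $\beta$ ranges over $X^6\ge4d$ consecutive integers, $f(\lambda)\ge1/2$ holds with conditional probability at least $1/4$.

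Put $T_1=2nT^n$. By Lemma 7, with probability at least $1/8$, some facet has an irreducible vector $\mu\le T_1t$. Now let $\delta=1/(16nKT_1^{n-1})$. By Lemma 12, the probability that some nonzero $\mu\in\Lambda_+$ with $\mu\le T_1t$ has a coordinate $\mu_k\le\delta t_k$ is at most $1/16$. Hence, with probability at least $1/16$, some facet has an irreducible vector with
$$\delta t\le\mu\le T_1t .$$
Such a facet is positive, and a given $\mu$ satisfies these inequalities for only $O(1)$ choices of $e$. Summing over $e$ completes the proof. $\square$

We can now determine the order of growth in the parameters of (1).

**Theorem 14.** *For each fixed $n\ge2$ there is a constant $L_0$ with the following property. If $m\ge2n$ and $L\ge L_0$, then the maximum of $\nu(P)$ over all polyhedra in $\mathbb R^n$ given by at most $m$ integral inequalities with $\operatorname{size}(P)\le L$ is*
$$\Theta\big(\min\{m,L/\log L\}^{\lfloor (n-1)/2\rfloor}\,L^{n-1}\big).$$
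*This order is attained by polytopes.*

*Proof.* The upper bound is Theorem 6(b).

By Proposition 13 and Lemma 8, the polytope (7) has, in expectation,
$$\nu(P)=\Omega\big(q^{\lfloor (n-1)/2\rfloor}E^{n-1}\big)=\Omega\big(m^{\lfloor (n-1)/2\rfloor}E^{n-1}\big).$$
Its size is always at most $\kappa'(m\log m+E)$ for a constant $\kappa'\ge1$. Carry out the construction with
$$m'=\min\Big\{m,\Big\lfloor\frac L{2\kappa'\log L}\Big\rfloor\Big\}$$
in place of $m$, and with $E=\lfloor L/(2\kappa')\rfloor$. For large $L$ we have $m'\ge2n$ and $E\ge\kappa\log m'$, and the size is at most $L$. A choice of $(\alpha,\gamma,\beta)$ that attains at least the expectation gives the required polytope. $\square$
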